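# An $n^{1/2+o(1)}$ Approximation and Integrality Gap for Throughput Unsplittable Flow without the No-Bottleneck Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the unsplittable flow problem (UFP) in simple graphs on $n$ nodes, with arbitrary source-sink pairs, when a demand may exceed the capacity of an edge. The objective is throughput, the total demand routed. In directed graphs we show that the multicommodity flow relaxation has integrality gap $n^{1/2+o(1)}$, and in undirected graphs we show that the gap is $\Theta(\sqrt n)$. Both upper bounds come with deterministic polynomial-time algorithms. The best previous bounds in terms of $n$ had exponent $2/3$. By known hardness results the exponent $1/2$ is optimal in both cases unless $P=NP$. For arbitrary weights we obtain the bound $n^{1/2+o(1)}\log(2+d_{\max}/c_{\min})$. In particular, the integrality gap for edge-disjoint paths in directed graphs is $n^{1/2+o(1)}$.

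**ACM Classification:** F.2.2, G.1.6, G.2.2

**AMS Classification:** 68W25, 90C27, 05C21

**Key words and phrases:** unsplittable flow, no-bottleneck assumption, priority flow, edge-disjoint paths, approximation algorithm, integrality gap

## 1 Introduction

An instance of the *unsplittable flow problem* (UFP) consists of a directed or undirected graph $G=(V,E)$ with edge capacities $c(e)$, and $k$ pairs $(s_i,t_i)$ with demands $d_i$ and weights $w_i$. We wish to choose pairs of maximum total weight, and one path for each, so that the demand crossing each edge is at most its capacity. In *throughput UFP* we have $w_i=d_i$. The *edge-disjoint path problem* (EDP) is the case of unit demands and capacities. We assume that $G$ is simple, with $n$ nodes and $m$ edges, and we write $\Delta=d_{\max}/c_{\min}$. The *no-bottleneck assumption* is that $\Delta\le1$.

The integrality gap of the flow relaxation for EDP is $\Omega(\sqrt n)$ [12]. Upper bounds with exponent $2/3$ were proved for undirected graphs in [9] and for directed graphs in [21]. Chekuri, Khanna and Shepherd [10] obtained the tight bound $O(\sqrt n)$ for undirected graphs and directed acyclic graphs, and extended it to UFP under the no-bottleneck assumption. The same bound is conjectured for all directed graphs [9], where EDP is hard to approximate within $n^{1/2-\delta}$ for every $\delta>0$ [13].

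The earlier bounds do not need the no-bottleneck assumption when the objective is throughput. Kolman and Scheideler [16] obtained an $O(\sqrt m)$ approximation without it, and Kolman [15] carried over the bounds in terms of $n$ (see [10]). We ask whether the $\sqrt n$ bound needs it.

The proof in [10] does. It finds a node carrying a $1/\sqrt n$ fraction of the flow and routes a constant fraction of that. Without the assumption, routing through one node is already hard. Shepherd and Vetta [19] showed that single-sink throughput UFP is NP-hard to approximate within $n^{1/2-\delta}$, in directed and in undirected graphs, even when all demands are nearly equal. We show that the exponent $1/2$ nevertheless holds, for arbitrary pairs and in all graphs.

**Theorem 1.1.** *For throughput UFP in simple graphs, with arbitrary demands and capacities, the integrality gap of the flow relaxation is*

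1. *at most $27\sqrt n$ in undirected graphs, and*
2. *at most $\sqrt n\cdot 2^{O((\log n)^{2/3}\log\log n)}$ in directed graphs.*

*Solutions attaining these bounds can be found in deterministic polynomial time.*

Together with [19], this determines the approximability of throughput UFP, as a function of $n$, up to a factor $n^{\delta}$ for every $\delta>0$. For general weights some dependence on $\Delta$ is unavoidable, since exponentially large $\Delta$ gives hardness $n^{1-\delta}$ [3, 19].

**Corollary 1.2.** *For UFP with arbitrary weights in simple directed or undirected graphs, the integrality gap and the approximation ratio are at most $n^{1/2+o(1)}\log(2+\Delta)$.*

Taking $\Delta=1$ gives the conjecture of [9] up to a factor $n^{o(1)}$.

The directed case is the main result. Its proof shows that the endpoints of a typical flow path stay close after the arcs of a few other paths are deleted. The detours that witness this use only flow paths of equal or larger demand.

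Several ingredients have precedents. That paths much longer than $\sqrt n$ must meet repeatedly underlies the preserver bounds of Coppersmith and Elkin [11], and ordered versions of such arguments appear in [7, 8]. We use ball growing [17], exponential lengths [2], and a directed expander hierarchy maintained under deletions, in the spirit of [5, 6]. Representing a directed graph by acyclic graphs on copies of its nodes is the theme of [1, 14]. The undirected case combines greedy routing in order of demand [16] with the sparsity of graphs that have no highly connected subgraph, as used in [4].

Section 2 gives the relaxation and a lemma on single-commodity flows. Section 3 proves Theorem 1.1 and Corollary 1.2.

## 2 Preliminaries

Logarithms are to base 2. For a function $g$ and a set $S$ we write $g(S)=\sum_{a\in S}g(a)$.

**Multicommodity flow LP formulation:** Let $\mathcal P_i$ be the set of simple $s_i$–$t_i$ paths whose edges all have capacity at least $d_i$. Pairs with $\mathcal P_i=\emptyset$ are discarded. The relaxation is

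$$
\begin{aligned}
\max\ \sum_i w_i\sum_{P\in\mathcal P_i}x_P\quad&\text{s.t.}\\
\sum_{P\in\mathcal P_i}x_P&\le1 &&1\le i\le k\\
\sum_i d_i\sum_{P\in\mathcal P_i:\,e\in P}x_P&\le c(e) &&e\in E\\
x&\ge0 .
\end{aligned}
$$

Let OPT be its value. A basic optimal solution can be computed in polynomial time from the compact formulation.

**Reduction to similar demands:** In a basic solution the number of positive variables is at most $m$ plus the number of tight pair constraints. Hence all but $m$ of the pairs with positive flow are routed fully on a single path. These pairs form a feasible solution, so at the loss of a factor 2 we may assume $k\le m\le n^2$.

The pairs of weight below $w_{\max}/n^2$ are together worth no more than the heaviest pair, which can be routed alone. The pairs of demand at most $c_{\min}/n^2$ can all be routed simultaneously. Divide the others into classes within which weights and demands each vary by a factor less than 2. There are $O(\log n)$ classes for throughput, and $O(\log n\cdot\log(n+\Delta))$ in general. At the loss of that factor it suffices to treat one class.

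### 2.1 Flows that survive the loss of arcs

Consider a directed multigraph on $n$ nodes with arc lengths $y\ge0$, and fix an integer $H\ge1$ and a number $\varepsilon>0$. An arc set is *thin* if at most $H$ of its arcs enter any node and at most $H$ leave it. Let $U$ be a random thin set with $\Pr[e\in U]\le\varepsilon$ for every arc $e$. No independence is assumed. Define

$$D(u,v)=\mathbb E\,\min\{\operatorname{dist}_U(u,v),\,1/\varepsilon\},$$

where $\operatorname{dist}_U$ is the $y$-distance after $U$ is deleted. Then $D$ satisfies the triangle inequality, and $D(u,v)\le y(e)+1$ for every arc $e=(u,v)$.

A *link* is an ordered pair of nodes $(u,v)$, regarded as an artificial arc. The *cost* of a link is $D(u,v)$, and the cost of an arc $e$ is $y(e)$.

Let $z\ge0$ be a vector on arcs and links. Let $\nu(v)$ be the sum of the $H$ largest values of $z$ on arcs leaving $v$, plus the corresponding sum for arcs entering $v$. Links are not counted. Put $\|z\|=\nu(V)$. This quantity is monotone and subadditive in $z$. It is small when $z$ is spread over many arcs at most of the nodes it visits.

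**Lemma 2.1.** *If $z$ is a unit $s$–$t$ flow on arcs and links, then $D(s,t)\le 2\operatorname{cost}(z)+8\|z\|\log n$.*

*Proof.* Start with the partition $\{V\}$. Split a part into $A$ and $A'$ whenever the flow between them, counting both directions and including links, is less than $4\min\{\nu(A),\nu(A')\}$. Let $B$ be the set of arcs between different final parts. Charging each split to the side with fewer nodes gives $z(B)\le4\|z\|\log n$.

Fix $U$, and call the arcs of $U\setminus B$ *lost*. Let $S$ contain $s$ but not $t$. As $U$ is thin, the lost arcs leaving $S$ inside a final part $X$ carry at most $\min\{\nu(S\cap X),\nu(X\setminus S)\}$. This is at most a quarter of the flow between those two sets. So the lost arcs leaving $S$ carry at most

$$\tfrac14\big(z(\delta^+(S))+z(\delta^-(S))\big)\le\tfrac12 z(\delta^+(S)).$$

Since $z(\delta^+(S))\ge1$, the remaining arcs and links leaving $S$ carry at least $1/2$.

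Let $\phi(v)=\min\{\operatorname{dist}_U(s,v),1/\varepsilon\}$. Apply the last bound to $S=\{v:\phi(v)\le\tau\}$ and integrate over $0\le\tau<\phi(t)$. We obtain

$$\tfrac12\phi(t)\le\sum_{e=(u,v)\text{ not lost}}z(e)\,\max\{0,\phi(v)-\phi(u)\}.$$

The difference $\phi(v)-\phi(u)$ is at most $y(e)$ for an arc outside $U$, at most $1/\varepsilon$ for an arc of $U\cap B$, and at most $\min\{\operatorname{dist}_U(u,v),1/\varepsilon\}$ for a link. Taking expectations gives $D(s,t)/2\le\operatorname{cost}(z)+z(B)$. □

## 3 Proof of Theorem 1.1

### 3.1 Undirected graphs

This case does not use the reduction to similar demands. Let $W=\mathrm{OPT}/(27\sqrt n)$. If some demand is at least $W$, we route it alone. Otherwise sort the pairs so that $W>d_1\ge d_2\ge\cdots$.

We maintain residual capacities $r(e)$, initially $c(e)$, and a partition of $V$ into *cells*, initially singletons. At step $i$ an edge is *open* if it joins different cells and $r(e)\ge d_i$. The step has two parts.

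1. While some set of two or more cells induces a graph of open edges whose minimum cut under $r$ is at least $12W$, merge those cells.
2. *Examine* pair $i$. If the cells of $s_i$ and $t_i$ are joined, with cells contracted, by a path of at most $\sqrt n$ open edges, accept the pair and subtract $d_i$ from $r$ on those edges.

We stop when the accepted demand reaches $W$.

**Feasibility:** Consider a merge at step $i$. Replace each open edge among the merged cells by $\lfloor r(e)/d_i\rfloor\ge r(e)/(2d_i)$ copies of capacity $d_i$. The result has edge connectivity at least $6W/d_i$. Every $2t$-edge-connected multigraph has $t$ edge-disjoint spanning trees [18, 20], so we obtain $\lfloor3W/d_i\rfloor\ge2W/d_i$ trees, each of capacity $d_i$.

Assign every pair $j$ accepted afterwards to one of these trees that has room for it. If no tree has room, then each has load greater than $d_i-d_j$ and at least $d_j$, hence greater than $d_i/2$. The algorithm would then have stopped already. The trees assigned to a pair, over all earlier merges, connect every cell. So its path extends to a path of $G$ within the capacities.

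**The target is reached:** Suppose not. Call an edge *saturated* if finally $r(e)<c(e)/2$. The saturated edges have total capacity at most $2W\sqrt n$.

An unsaturated edge that joins different cells at step $i$ and has $c(e)\ge d_i$ is open. Indeed, either $r(e)=c(e)$, or at least $d_i$ has been subtracted and at least as much remains.

Let $B$ be the set of unsaturated edges that are open at some examination. Such an edge stays open until its ends are merged. At an examination, any $g$ cells induce open edges of total residual capacity at most $12W(g-1)$, as one sees by repeatedly splitting along cuts below $12W$. Apply this to each group of cells merged before the next examination, and to all cells at the last examination. The numbers $g-1$ sum to $n-1$, so $c(B)\le24Wn$.

Every flow path of a rejected pair contains a saturated edge or more than $\sqrt n$ edges of $B$. Therefore

$$\mathrm{OPT}<W+2W\sqrt n+24Wn/\sqrt n\le27W\sqrt n,$$

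a contradiction. This proves the first part of Theorem 1.1.

### 3.2 Directed graphs

By Section 2 we may assume that $k\le n^2$ and $d\ge d_1\ge\dots\ge d_k>d/2$. Replace each arc with $c(e)\ge d$ by $\min\{k,\lfloor c(e)/d\rfloor\}$ parallel arcs, allowed for every pair. Keep each other arc as a single arc, allowed for pair $i$ exactly when $d_i\le c(e)$. Arc-disjoint allowed paths then give a feasible UFP solution. This is the *priority flow* problem of [19], with arbitrary pairs.

Divide the LP solution by 4 and spread it evenly over parallel arcs. We obtain a flow $x$ on allowed simple paths, with at most one unit on each arc and for each pair. Let $f=\sum_Px_P\le n^2$. It suffices to route $f/(\sqrt n\cdot2^{O((\log n)^{2/3}\log\log n)})$ pairs.

We may assume $f\ge\sqrt n$. We may also assume that $n$ is large, since choosing flow paths greedily routes $f/n$ pairs. Put $H=\lceil f/\sqrt n\rceil$, so that $f\sqrt n\le Hn\le2f\sqrt n$.

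From now on $E$ is the new arc set. List the flow paths in order of non-increasing demand, and write $Q\preceq P$ if $Q$ is no later than $P$. Let $s_P,t_P$ be the ends of $P$, and let $E_P$ be the set of arcs on paths $Q\preceq P$. All of these arcs are allowed for the pair of $P$. Let $D_P$ be the function $D$ of Section 2.1 for the graph $(V,E_P)$. Note that $D_P\le D_Q$ when $Q\preceq P$.

**Theorem 3.1.** *There is $\Lambda=2^{O((\log n)^{2/3}\log\log n)}$, $\Lambda\ge1$, with the following property. Let $1/n\le\varepsilon\le1/\sqrt n$, let $y(E)\le Hn$, and let $U$ be a random thin set containing each arc with probability at most $\varepsilon$. Then*

$$\sum_Px_P\,D_P(s_P,t_P)\le\Lambda f\sqrt n .$$

We first show how this gives the second part of Theorem 1.1.

**The algorithm:** Let $\varepsilon=1/(4\Lambda\sqrt n)$ and $K=\lfloor\varepsilon f/(6\Lambda)\rfloor$. If $K=0$, route any one pair. Otherwise maintain $M=\lceil2\varepsilon^{-1}\log|E|\rceil$ separate routings, initially empty. An arc used by $j$ of the routings has length $2^j$.

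In each step, consider every routing and every pair not yet routed in it, and look for a shortest allowed simple path avoiding the arcs of that routing. Add the shortest of all these paths to its routing. Stop when some routing has $K$ paths, and output it.

Let $Y$ be the total length of all arcs. We claim that each step finds a path of length at most $2\Lambda Y/f$. Suppose this held for the first $T<MK$ steps. Then $Y\le|E|(1+2\Lambda/f)^T$, so each arc is used by at most

$$\log|E|+3\Lambda T/f\le\varepsilon M$$

routings. Let $U$ be the arc set of a uniformly random routing. It is thin because $K\le H$.

Scale the lengths so that they sum to $f\sqrt n$, and independently choose $P$ with probability $x_P/f$. By Theorem 3.1 and Markov's inequality, with probability at least $1/2$ there is an $s_P$–$t_P$ path in $E_P\setminus U$ of scaled length at most $2\Lambda\sqrt n$. The pair of $P$ is already in the chosen routing with probability at most $K/f<1/2$. This proves the claim.

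Thus the algorithm routes $\Omega(f/(\Lambda^2\sqrt n))$ pairs in polynomial time.

The rest of this section proves Theorem 3.1, so fix $\varepsilon$, $y$ and the distribution of $U$. None of the objects constructed below is needed by the algorithm. We first place the flow paths in a common acyclic order, using few copies of each node. We then spread each path over earlier paths until Lemma 2.1 applies.

#### 3.2.1 A common order for the flow paths

Let $x^P(e)$ be the flow on $e$ due to the paths $Q\preceq P$. Let $\mu(v)$ be $2H$ plus the total $y$-length of the arcs at $v$, so that $\mu(V)\le4Hn$. A node set $X$ is *$\psi$-expanding* for $P$ if, for every $A\subseteq X$, the arcs from $A$ to $X\setminus A$ have $x^P$-weight at least $\psi\min\{\mu(A),\mu(X\setminus A)\}$.

**Lemma 3.2.** *Let $X$ be $\psi$-expanding for $P$, where $0<\psi\le1$, and let $u,v\in X$. Then $D_P(u,v)=O(\psi^{-1}\log^2n)$. If $\psi=1$ and $e=(u,v)\in E_P$, then $D_P(u,v)\le y(e)+O(\varepsilon\log n)$.*

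*Proof.* Let $q=q^++q^-$, where $q^+$ and $q^-$ take values in $[0,1]$, $q^+$ sums to at most $H$ over the arcs leaving any node, and $q^-$ sums to at most $H$ over the arcs entering any node. We claim that the arcs of $E_P$ inside $X$ form a graph of diameter $O(\psi^{-1}\log n)$ under the lengths $y+q$.

Let $A_\tau$ be the set of nodes within distance $\tau$ from $u$ in this graph. Put $\tau'=\tau+7/\psi$, and suppose that $\mu(A_{\tau'})\le\mu(X)/2$. Integrate the expansion inequality over the radii from $\tau$ to $\tau'$. Since $x^P\le1$, the arcs with tails in $A_{\tau'}$ have total length at least $7\mu(A_\tau)$.

Among these arcs, one with $y(e)\ge1$ has length at most $3y(e)$. Any other has length at most 3, so both of its ends lie in $A_{\tau'+3}$. The total length is therefore at most $3\mu(A_{\tau'+3})$. Thus the measure of the ball doubles when the radius grows by $7/\psi+3$.

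Since $\mu(u)\ge2H$, the ball has measure above $\mu(X)/2$ after $O(\log n)$ such steps. The same holds for the ball of nodes that reach $v$. The two balls meet, which proves the claim.

Now $\|z\|$ is the maximum of $q\cdot z$ over all such $q$. By the minimax theorem there is a unit $u$–$v$ flow $z$ in $E_P$ with $y\cdot z+\|z\|=O(\psi^{-1}\log n)$. Lemma 2.1 gives the first assertion.

Let $\psi=1$. A thin set has at most $H\min\{|A|,|X\setminus A|\}\le\frac12\min\{\mu(A),\mu(X\setminus A)\}$ arcs from $A$ to $X\setminus A$. So $X$ remains $\frac12$-expanding after $U$ is deleted. The same ball-growing argument, with $q=0$, shows that the distance from $u$ to $v$ is $O(\log n)$ for every $U$. It is at most $y(e)$ unless $e\in U$, which gives the second assertion. □

A *token* is a copy of a node. A *chain* for $P$ is a sequence of at most $2n$ tokens in which consecutive tokens are joined by *moves*. A move is either an arc $e$ of $P$, of cost $y(e)$, or a link, with cost given by $D_P$. No arc is used twice.

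The *total cost* of a chain is the cost of its moves plus two *end terms*: the value of $D_P$ from $s_P$ to the first token, and from the last token to $t_P$. The empty chain has total cost $D_P(s_P,t_P)$.

**Lemma 3.3.** *There are a linearly ordered set of $O(n\log^2n)$ tokens and a strictly increasing chain for every $P$ such that the total costs, weighted by $x_P$, sum to $O(Hn\log^4n)$.*

*Proof.* Let $L=\lceil\log n\rceil$ and $\psi_j=2^{j-L}$. We maintain a linear order on $V$ and partitions $\Pi_0,\dots,\Pi_L$ into intervals, each refining the preceding one. Initially all equal $\{V\}$, and $\Pi_0$ never changes.

Process the paths from last to first. At the turn of $P$, repeat the following while possible. Find $j\ge1$ and a part $X=A\cup A'$ of $\Pi_j$ such that the arcs from $A'$ to $A$ have $x^P$-weight less than $\psi_j\min\{\mu(A),\mu(A')\}$. Then perform a *split of index $j$*:

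- Reorder $X$ so that $A$ precedes $A'$, keeping the order within each side.
- Replace each part of $\Pi_j,\dots,\Pi_L$ inside $X$ by its nonempty intersections with $A$ and $A'$.
- Give label $j$ to every pair $(Q,e)$ such that $Q\preceq P$ and $e\in Q$ goes from $A'$ to $A$.

A node is on the side with fewer nodes in at most $\log n$ splits of each index. So the pairs with label $j$, weighted by $x_Q$, total at most $4\psi_jHn\log n$.

When the splits at the turn of $P$ are finished, every part of $\Pi_j$ has $D_P$-diameter $O(\psi_j^{-1}\log^2n)$. For $j\ge1$ this is Lemma 3.2. For $j=0$ it holds because $D_P\le1/\varepsilon\le n$.

*Tokens.* Each node has a current *entry* token and a current *exit* token. We keep the current tokens sorted by the order of the parts of $\Pi_L$, with entry tokens before exit tokens inside each part.

At a split with $|A|\le|A'|$, give the nodes of $A$ new tokens, inserted in the required order just before the first current token of $X$. Otherwise give the nodes of $A'$ new tokens, inserted just after the last current token of $X$. Old tokens stay in the list, and no two tokens ever change their relative order. In all, $O(n\log^2n)$ tokens are created.

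*Chains.* Consider the state when the splits at the turn of $P$ are finished. Let $e$ be an arc of $P$ that goes backward between different parts of $\Pi_L$, and let $j$ be the least index such that $\Pi_j$ separates its ends. These ends were separated by a split of index $j$. Only a split of smaller index that separates them could have changed their order afterwards, and there has been none. Hence $(P,e)$ has label $j$. Call the part of $\Pi_{j-1}$ containing $e$ *bad*.

The *blocks* are the maximal bad sets and the parts of $\Pi_L$ outside them. They are intervals, and every arc of $P$ between different blocks goes forward. So $P$ visits blocks in increasing order, each in one stretch.

Call an arc of $P$ *regular* if it joins two different blocks, neither of them bad. For each regular arc $(u,v)$ in turn, list the exit token of $u$ and the entry token of $v$. This sequence is strictly increasing. Joining successive regular arcs by links gives the chain.

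We bound the links and end terms by the triangle inequality along $P$. An arc inside a block that is not bad contributes $y(e)+O(\varepsilon\log n)$, by Lemma 3.2. A bad block arising from label $j$ contributes $O(\psi_j^{-1}\log^2n)$, and each of the at most two arcs of $P$ entering or leaving it contributes $y(e)+1$. The weighted sum of total costs is therefore at most

$$y(E)+O(fn\varepsilon\log n)+\sum_{j=1}^L4\psi_jHn\log n\cdot O(\psi_j^{-1}\log^2n)=O(Hn\log^4n).\qquad\square$$

#### 3.2.2 Prices and partners

Number the tokens $1,\dots,N$, padding $N$ to a power of two. We use the name of a path also for its chain. For a move $a$, let $Q(a)$ be its chain; the *tail* of $a$ is its first token.

A path may follow an earlier path between two common tokens, but such a detour could be far more expensive than the stretch it replaces. To control this we assign each move a *price* $\ell(a)$ and compare chains on dyadic intervals of tokens. For a dyadic interval $J$, let $\ell_Q(J)$ be the total price of the moves of $Q$ with tails in $J$.

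Let $\rho=2^{(\log n)^{1/3}}$. A move $b$ is a *partner* of $a$ if the two have the same tail $v$, if $Q(b)\preceq Q(a)$, and if

$$1/\rho\le\ell_{Q(b)}(J)/\ell_{Q(a)}(J)\le\rho\qquad\text{for every dyadic }J\ni v.$$

Let $F(a)$ be the sum of $x_{Q(b)}$ over the partners $b$ of $a$. Let $\ell^0(a)$ be the cost of $a$ plus $1/\sqrt n$.

**Lemma 3.4.** *There are prices with $\ell^0(a)\le\ell(a)\le\ell^0(a)+1$ and $\ell(a)\ge\min\{1,H/F(a)\}$ for every move $a$, such that*

$$\sum_Px_P\,\ell(P)\le Hn\cdot2^{O((\log n)^{2/3}\log\log n)}.$$

*Proof.* Let $g$ be a continuous function with values in $[0,1]$ that equals 1 on $[\rho^{-1/2},\rho^{1/2}]$ and 0 outside $[1/\rho,\rho]$. For a move $a$ with tail $v$, put

$$\tilde F(a)=\sum_bx_{Q(b)}\prod_{J\ni v}g\big(\ell_{Q(b)}(J)/\ell_{Q(a)}(J)\big),$$

where $b$ ranges over the moves with tail $v$ and $Q(b)\preceq Q(a)$. Then $0<\tilde F(a)\le F(a)$. The map $\ell\mapsto\ell^0+\min\{1,H/\tilde F\}$ is continuous and sends the box $\ell^0\le\ell\le\ell^0+1$ to itself. By Brouwer's theorem it has a fixed point, which we take as $\ell$. It remains to bound the sum.

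The *profile* of $a$ is the sequence of integers $\lfloor2\log_\rho\ell_{Q(a)}(J)\rfloor$, where $J$ runs through the dyadic intervals containing its tail in increasing order. This sequence is non-decreasing and has length $O(\log n)$. As $n^{-1/2}\le\ell_{Q(a)}(J)\le n^{O(1)}$, its entries take $O((\log n)^{2/3})$ possible values. So there are $2^{O((\log n)^{2/3}\log\log n)}$ profiles.

List the moves with a given tail and profile in the order $\preceq$. Then $\tilde F(a)$ is at least the total weight of the list up to and including $a$. The sum of $x_{Q(a)}\min\{1,H/\tilde F(a)\}$ over the list is therefore at most

$$\int_0^f\min\{1,H/t\}\,dt=O(H\log n).$$

Sum this over tails and profiles. The contribution of $\ell^0$ is $O(Hn\log^4n)+2f\sqrt n$, by Lemma 3.3. □

Taking $J=\{v\}$ in the definition of a partner shows that if $F(a)\ge H$ and $b$ is a partner of $a$, then

$$\frac H{F(a)}\le\rho\min\{1,\ell(b)\}.\tag{1}$$

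#### 3.2.3 Spreading a path

Fix $P$ with a nonempty chain. A *route* is a sequence of moves, taken from chains $Q\preceq P$, that leads from the first token of $P$ to its last. Each move starts at the token where the previous one ends, so the tokens of a route increase.

For a route $R$, let $m_R(J)$ be the maximum of $\ell_{Q(a)}(J)$ over the moves $a$ of $R$ with tails in $J$, or 0 if there are none. Put

$$\Psi(R)=\sum_{J\text{ dyadic}}m_R(J),\qquad\lambda=\rho(1+\log N),\qquad\gamma=2^{(\log n)^{2/3}}.$$

The singleton intervals show that $\ell(R)\le\Psi(R)$. For the chain $P$ itself, $\Psi(P)\le\lambda\ell(P)$.

**Lemma 3.5.** *Let $R$ be a random route with some of its moves marked, such that the expected number of marked moves on any one arc is at most $\theta$. We can replace disjoint stretches of $R$ by random detours, obtaining a route $R'$, so that:*

1. *$\Psi(R')\le\lambda\Psi(R)$ always;*
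2. *the expected number of detour moves on any one arc is at most $\theta/\sqrt\gamma$;*
3. *if $z(e)$ is the expected number of marked moves on arc $e$ that are not replaced, then $\|z\|=O(\gamma\lambda\,\mathbb E\Psi(R)+\rho\sqrt n)$.*

*Proof.* Let $b$ be a move whose tail lies on $R$. Call $b$ *usable* if the chain $Q(b)$, followed from $b$ onward, reaches a token of $R$ after moves of total price at least 1. The shortest such stretch is the *detour* $\sigma(b)$.

Call a move $a$ of $R$ *poor* if $F(a)<H$, or if its usable partners have total weight less than $F(a)/2$. We claim that

$$R\text{ has at most }\ell(R)+4\rho\sqrt n\text{ poor moves.}\tag{2}$$

A move with $F(a)<H$ has price at least 1, so there are at most $\ell(R)$ of those.

Next fix a chain $Q$ that meets $R$, and let $v$ be its last token on $R$. An unusable move of $Q$ with tail on $R$ either has tail $v$, or begins a stretch of price less than 1 that ends at $v$. Hence $\min\{1,\ell(b)\}$ sums to at most 2 over these moves. Over all chains, $x_{Q(b)}\min\{1,\ell(b)\}$ sums to at most $2f$. By (1), the unusable partners of a poor move with $F(a)\ge H$ contribute at least $H/(2\rho)$ to this sum. Distinct moves of $R$ have distinct tails, so there are at most $4\rho f/H\le4\rho\sqrt n$ such moves. This proves (2).

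*The scan.* Call a token marked if it is an end of a marked move. Walk along $R$. The walk *stops* at the first token, and after each move of $R$ or complete detour that it takes.

Suppose it stops at a marked token $v$, and the next move $a$ of $R$ is not poor. For each usable partner $b$ of $a$, the walk takes $\sigma(b)$ with probability

$$\frac{\alpha(v)\,x_{Q(b)}}{\gamma\,F(a)\,\ell(\sigma(b))}.\tag{3}$$

Here $\alpha(v)\in[0,1]$ is defined below, so these probabilities sum to at most 1. In every other case the walk follows the next move of $R$. The resulting route is $R'$.

Let $p(v)$ be the probability, over both $R$ and the walk, that $v$ is marked and the walk stops at $v$. Choose $\alpha(v)$ so that

$$p(v)\alpha(v)=\min\{p(v),H\theta\}.$$

This definition is not circular, because $p(v)$ depends only on the values of $\alpha$ at smaller tokens.

*Proof of 1.* Consider a detour $\sigma$ along a chain $Q$ from $v$ to $v'$. Let $J_\sigma$ be the smallest dyadic interval containing both tokens. The detour crosses the midpoint of $J_\sigma$, so different detours have different intervals $J_\sigma$.

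Let $J$ contain the tail of a move of $\sigma$. If $v\in J$, then $\ell_Q(J)\le\rho\,m_R(J)$ by the definition of a partner. Otherwise $J$ is a proper subinterval of $J_\sigma$, and

$$\sum_{J\subsetneq J_\sigma}\ell_Q(J)\le\ell_Q(J_\sigma)\log N\le\rho\,m_R(J_\sigma)\log N.$$

Summing over the detours gives $\Psi(R')\le\rho\Psi(R)+\rho\Psi(R)\log N=\lambda\Psi(R)$.

*Proof of 2.* Fix a move $b'$ of a chain $Q$. For a move $b$ of $Q$ no later than $b'$, let $\ell[b,b']$ be the price of the stretch from $b$ to $b'$ inclusive, and let $v$ be the tail of $b$. By (1) and (3), the probability of taking a detour that starts with $b$ and contains $b'$ is at most

$$p(v)\alpha(v)\,\frac{x_Q\,\rho\,\ell(b)}{\gamma H\,\ell[b,b']}\le\frac{\theta\rho\,x_Q}{\gamma}\cdot\frac{\ell(b)}{\ell[b,b']}.$$

The last fraction sums over $b$ to at most $1+\ln(\ell(Q)/\ell(b'))=O(\log n)$. An arc occurs at most once in each chain, and the chains containing it have total weight at most 1. So its expected number of detour moves is $O(\theta\rho\log n/\gamma)$, which is at most $\theta/\sqrt\gamma$ for large $n$.

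*Proof of 3.* Split $z$ according to the tail token of the move. The part belonging to $v$ has total at most $p(v)$ and entries at most $\theta$. Its $H$ largest entries therefore sum to at most $p(v)\alpha(v)$. The same holds when $z$ is split by head tokens. By subadditivity,

$$\|z\|\le2\sum_vp(v)\alpha(v).$$

The sum on the right is the expected total of $\alpha(v)$ over the marked tokens at which the walk stops. By (2), the last token and the tails of poor moves contribute at most $\mathbb E\Psi(R)+4\rho\sqrt n+1$.

At any other such stop, (3) shows that the conditional expected price of the detour taken there is at least $\alpha(v)/(2\gamma)$. All detours together have price at most $\ell(R')\le\lambda\Psi(R)$. So these stops contribute at most $2\gamma\lambda\,\mathbb E\Psi(R)$. □

*Proof of Theorem 3.1.* Paths with empty chains are accounted for by Lemma 3.3. For any other $P$, let $R_0$ be its chain with all moves marked, and take $\theta=1$. Obtain $R_{j+1}$ from $R_j$ by Lemma 3.5, and mark exactly the moves on the new detours.

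After $h=O((\log n)^{1/3})$ rounds, the expected number of marked moves on any arc is at most $\gamma^{-h/2}\le1/(Hn)$. Throughout, $\Psi(R_j)\le\lambda^{j+1}\ell(P)$.

Let $z$ record the expected number of times that $R_h$ uses each arc or link. This is a unit flow between the end nodes of the chain, and its arcs lie in $E_P$. Since $D_P\le D_Q$ for $Q\preceq P$, its cost under $y$ and $D_P$ is at most $\mathbb E\,\ell(R_h)\le\lambda^{h+1}\ell(P)$.

Every move of $R_h$ is either marked in $R_h$, or was marked in some $R_j$ and not replaced in the next round. Moves of the first kind contribute at most 2 to $\|z\|$. Part 3 of Lemma 3.5 bounds the others, so

$$\|z\|\le2+h\cdot O\big(\gamma\lambda^{h+1}\ell(P)+\rho\sqrt n\big).$$

By Lemma 2.1, $D_P(s_P,t_P)$ is at most the two end terms of the chain plus

$$O(h\log n)\cdot\big(\gamma\lambda^{h+1}\ell(P)+\rho\sqrt n\big).$$

Here $\gamma\lambda^{h+1}=2^{O((\log n)^{2/3})}$. Multiply by $x_P$, sum over $P$, and apply Lemmas 3.3 and 3.4 together with $Hn\le2f\sqrt n$. □

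This completes the proof of Theorem 1.1.

**Weighted case:** Within one class of Section 2, the weights are proportional to the demands up to a factor 4. Apply Theorem 1.1 to every class, and return the best solution found, including those set aside in Section 2. This loses a factor $O(\log n\cdot\log(n+\Delta))$ and proves Corollary 1.2.

## 4 Conclusions

For throughput UFP in simple graphs, the exponent $1/2$ requires neither the no-bottleneck assumption nor acyclicity. In undirected graphs the integrality gap is $\Theta(\sqrt n)$. In directed graphs we have determined it only up to a factor $n^{o(1)}$, which comes from the number of profiles in Lemma 3.4 and from the repeated use of Lemma 3.5. We do not know whether $O(\sqrt n)$ holds there, even for acyclic graphs. We also leave open the exact dependence on $\Delta$ for arbitrary weights.
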